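# Secure Estimation of a Gaussian Mean under Arbitrary Priors and Arbitrary Sensor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter in $\mathbb R^p$ is measured by $m$ sensors in white Gaussian noise. An adversary who knows the parameter and all the measurements replaces a fraction $\epsilon<1/2$ of them. This paper shows that, under the squared-error cost, every estimator has a secure counterpart. Let $t\in(0,1/2]$ and $\epsilon\le ct^4$. For any estimator that uses $(1-t)m$ attack-free sensors, there is an estimator whose risk under the worst attack is, at every parameter value, at most $1+t$ times the original risk plus $C\epsilon^2t^{-2}\log(1/t)$. The constants are universal, and the additive term is optimal up to the factor $\log(1/t)$.

For all $\epsilon<1/2$, the secure Bayes cost of every prior and the secure minimax cost of every parameter set are characterized by the attack-free cost and a modulus. The characterization holds up to universal constants in both the values and the arguments of these two quantities. For an arbitrary known noise covariance $\Sigma$, secure counterparts exist with an additive term of order $t^{-4}\|\Sigma\|\epsilon^2\log(1/\epsilon)$ for small $\epsilon$. The results are information-theoretic and make no claim of computational efficiency.

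## 1 Introduction

### 1.1 Motivation

Sihag and Tajer [1] measure the price of security by the *estimation degradation factor* $q$, the ratio of the estimation cost under attack to the attack-free Bayes cost. They find the optimal rules when the distribution of the data under each attack scenario is known. These rules isolate the true scenario and then apply its Bayes estimator.

Their analysis does not say how large $q$ is, or what can be done when the adversary does not announce its distributions. Both questions are hardest in high dimensions. There the attack-free accuracy comes mostly from the prior, which may describe sparse vectors, low-rank matrices, codewords, or a model learned from historical data. One might expect that some priors can be exploited only by fragile estimators. This paper shows that, in Gaussian noise, a slightly larger network removes all such fragility, up to a dimension-free bias.

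### 1.2 Overview and Contributions

Sensor $l\in\{1,\dots,m\}$ measures $Y_l=X+N_l$ with independent $N_l\sim\mathcal N(0,I_p)$. Up to $K=\epsilon m$ measurements are replaced arbitrarily. Let $J_0^*(n)$ be the minimum mean-squared error with $n$ attack-free sensors, and $J_K^*$ the minimum under the worst attack.

***Secure counterparts:*** For small $\epsilon$, Theorem 1 transfers the entire risk function of any estimator to the adversarial setting. In particular, for every prior and $\epsilon\le ct^4$,
$$J_K^*\le(1+t)\,J_0^*\big((1-t)m\big)+C\epsilon^2t^{-2}\log(1/t).$$
Theorem 2 shows that a term of order $\epsilon^2/t^2$ is necessary. Corollary 3 allows the prior supplied to the statistician to be poisoned as well.

***Every prior and every parameter set:*** For all $K<m/2$, Theorem 3 bounds $J_K^*$ from above and below by the same two quantities, evaluated at arguments that differ by universal factors. One is the attack-free cost, and the other is a modulus of the prior that does not involve the noise. Corollary 1 is the minimax version.

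***Correlated noise:*** Theorem 5 treats any known covariance, with no dependence on the dimension or the condition number. For small $\epsilon$ it loses a factor $\log(1/\epsilon)$ in the additive term.

These bounds cannot be obtained just by recovering the attack-free sample mean in Euclidean norm. Losing $K$ measurements leaves a squared error of order $\epsilon p/m$ in that mean, which can be arbitrarily larger than $J_0^*(m)$. The rule in Section 4 instead compares candidate posteriors through trimmed means. A Gaussian comparison argument then bounds the effect of every attack by a fixed bias plus a small increase in the noise level.

### 1.3 Related Studies

Bayesian secure estimation is studied for two sensors in [2] and for known attack distributions in [1]. For an unconstrained Gaussian mean, the contamination term $\epsilon^2$ is identified in [3], and its anisotropic form $\|\Sigma\|\epsilon^2$ in [4].

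The closest studies are the following. Prasadan and Neykov [5] determine the minimax rate over star-shaped sets, up to constant factors. Peng and Neykov [6] extend this to all $\epsilon<1/2$ and raise the question of general covariances. Hammami [7] obtains matching rates for general covariances over balls in subspaces. Chen, Ding, Majid, and McKelvie [8] reach $1+o(1)$ times the Bayes cost for Gaussian priors, with efficient algorithms, by robustly estimating the sample mean. Hopkins and Li [9] study robust posterior inference on trees. The results here need no structure on the prior or the parameter set, and for small $\epsilon$ they preserve leading constants and adaptivity.

Several ingredients are borrowed. Min–max rules built on robust pairwise comparisons appear in [10, 11], and multivariate trimmed means in [12]. The entropy and variance penalties follow Q-aggregation [13]. Section 5 uses Gaussian data splitting [14], randomized smoothing [15], and a subset selection in the spirit of resilience [16]. The lower bounds in Theorem 3 adapt the posterior symmetrization of [6] and the two-point coupling of [6, 7].

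## 2 Data Model and Definitions

### 2.1 Attack Model

Given $X=x$, the clean measurements $\mathbf Y=(Y_1,\dots,Y_m)$ are i.i.d. $\mathcal N(x,I_p)$, with sample mean $\bar Y$. Fix $1\le K<m/2$ and put $\epsilon=K/m$. The statistician observes some $\mathbf Z\in\mathcal A(\mathbf Y)$, where
$$\mathcal A(\mathbf Y)\triangleq\{\mathbf Z: Z_l\ne Y_l\text{ for at most }K\text{ indices }l\}.$$
The locations and values of the changes may depend on $x$ and $\mathbf Y$. This covers every model in which at most $K$ sensors deviate and the others keep their nominal joint distribution given $X$.

Throughout, $G$ is an independent standard Gaussian vector, $D(\cdot\|\cdot)$ is relative entropy, and estimators are Borel maps. The positive constants $c,C$ are universal, may differ between statements, and are not optimized.

### 2.2 Decision Cost Functions

For an estimator $\hat X$, define its worst error and its secure risk by
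$$\mathsf e=\mathsf e(x,\mathbf Y)\triangleq\sup_{\mathbf Z\in\mathcal A(\mathbf Y)}\|\hat X(\mathbf Z)-x\|,\qquad R_K(x,\hat X)\triangleq\mathbb E_x\,\mathsf e^2 .$$
The supremum is Lebesgue measurable, since its strict superlevel sets are projections of Borel sets. Without attacks the sample mean is sufficient, so for real $n>0$ we define
$$R_0(x,V;n)\triangleq\mathbb E\|V(x+G/\sqrt n)-x\|^2 .$$

**Definition 1 (Degradation Factor).** For a prior $\pi$, let
$$J_K^*\triangleq\inf_{\hat X}\int R_K(x,\hat X)\,d\pi,\qquad J_0^*(n)\triangleq\inf_V\int R_0(x,V;n)\,d\pi,\qquad q\triangleq\frac{J_K^*}{J_0^*(m)} .$$

Unlike the cost in [1], $J_K^*$ is not conditioned on a correct isolation decision. The function $J_0^*$ is non-increasing, and $q\ge1$ whenever it is defined.

**Definition 2 (Modulus of a Prior).** A function $\varphi:\mathbb R^p\to[0,\rho^2]$ is *$\rho$-admissible* if
$$\varphi(x)+\varphi(x')\ge\|x-x'\|^2\quad\text{whenever }\|x-x'\|\le\rho .$$
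The modulus $\omega_\pi(\rho)$ is the infimum of $\int\varphi\,d\pi$ over Borel $\rho$-admissible functions.

The modulus is the average cost of confusing points within distance $\rho$. It is at most $\rho^2/2$, and it vanishes if the points of the support are more than $\rho$ apart. The relevant scale is
$$r\triangleq\Phi^{-1}\big(\tfrac12+\epsilon\big)\asymp\epsilon\sqrt{\log\tfrac{e}{1-2\epsilon}},$$
where $\Phi$ is the standard normal distribution function.

## 3 Secure Parameter Estimation

The main result states that securing an estimator barely changes its risk function.

**Theorem 1 (Secure Counterparts).** *Consider either of the following settings.*

1. *$t\in(0,1/2]$ and $\epsilon\le ct^4$, with $n=(1-t)m$, $\kappa=1+t$, and $B=C\epsilon t^{-1}\sqrt{\log(1/t)}$.*
2. *$\epsilon<1/2$ is arbitrary, with $n=c(m-2K)$, $\kappa=6$, and $B=Cr$.*

*Then for every estimator $V$ there is an estimator $\hat X$ such that, for all $x\in\mathbb R^p$,*
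$$\mathbb E_x(\mathsf e^2-B^2)_+\le\kappa\,R_0(x,V;n).\tag{1}$$
*In particular, $R_K(x,\hat X)\le\kappa R_0(x,V;n)+B^2$.*

*Proof.* See Appendix A.

The first setting trades the fraction $t$ of spare sensors against the bias $B$. This tradeoff is tight up to the logarithm.

**Theorem 2 (Necessity of the Tradeoff).** *Fix a rational $\epsilon\in(0,1/2)$ and $t\in(0,1/2]$. There is a sequence of priors in growing dimension, with $m\to\infty$ and $K=\epsilon m$, such that*
$$J_0^*\big((1-t)m\big)\to0\qquad\text{and}\qquad\liminf J_K^*\ge\frac{\epsilon^2}{8t^2}.$$

*Proof.* See Appendix B.

For a particular prior the term $B^2$ may be too large. The positive part in (1) allows it to be replaced by the modulus.

**Theorem 3 (Secure Cost of Every Prior).** *For every prior on $\mathbb R^p$ and every $1\le K<m/2$,*
$$\max\Big\{\tfrac12J_0^*(m-2K),\ \tfrac14\omega_\pi(2r)\Big\}\le J_K^*\le32\,J_0^*\big(c(m-2K)\big)+2\,\omega_\pi(Cr).\tag{2}$$

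**Corollary 1 (Every Parameter Set).** *Let $\Theta\subseteq\mathbb R^p$ be nonempty. Then (2) holds with $J_K^*$ and $J_0^*$ replaced by the minimax risks over $\Theta$, and $\omega_\pi$ replaced by*
$$\omega_\Theta(\rho)\triangleq\tfrac12\sup\{\|x-x'\|^2:x,x'\in\Theta,\ \|x-x'\|\le\rho\}.$$

*Proof.* See Appendix C for both statements.

If $\Theta$ is star-shaped, contracting it toward its center shows that the constants inside the arguments change the bounds only by constant factors. This is the case treated in [5, 6].

**Corollary 2 (Asymptotically Free Security).** *Consider a sequence of priors and networks with $0<J_0^*(m)<\infty$, $\epsilon\to0$, and $\epsilon^2/J_0^*(m)\to0$. Suppose that the attack-free cost has no jump at $m$, in the sense that*
$$\lim_{t\downarrow0}\ \limsup\ \frac{J_0^*((1-t)m)}{J_0^*(m)}=1 .$$
*Then $q\to1$.*

*Proof.* Apply the first setting of Theorem 1 to the Bayes estimator, pass to the limit along the sequence, and let $t\downarrow0$. ∎

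A causative attack on historical data can also corrupt the prior. Since (1) holds at every $x$, both attacks can be handled together.

**Corollary 3 (Poisoned Prior).** *Take the first setting of Theorem 1 with $t<1/2$, and let the supplied prior $\tilde\pi$ have finite second moment. There is one estimator $\hat X$ such that, for every true prior $\pi$ with finite second moment,*
$$\int R_K(x,\hat X)\,d\pi\le(1+t)\Big[J_0^*\big((1-2t)m\big)+\frac{2D(\pi\|\tilde\pi)}{tm}\Big]+B^2,$$
*where $J_0^*$ is computed under $\pi$.*

*Proof.* Let $V_u$ be the $\tilde\pi$-posterior mean for $u$ sensors. Verdú's identity [17] states that
$$\int_0^\infty\Big[\int R_0(x,V_u;u)\,d\pi-J_0^*(u)\Big]du=2D(\pi\|\tilde\pi),$$
and the integrand is non-negative. With $n=(1-t)m$, let $V(y)$ be the average of $V_u(y+\sqrt{1/u-1/n}\,G)$ over $G$ and over $u$ uniform on $[(1-2t)m,n]$. By Jensen's inequality, the Bayes risk of $V$ is at most the bracket in the statement. Apply Theorem 1 to $V$. ∎

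## 4 Secure Parameter Estimation: Decision Rules

Theorem 1 rests on an explicit rule for a finitely supported prior $\pi$. Choose an integer $k$ with $K\le k<m/2$, and numbers $\tau\in(0,1)$ and $\eta\in(0,1/4]$. Let $h_j$ be the expected sum of the $j$ largest of $m$ independent standard normal variables, and let $b_j=\sqrt{j(m-j)/m}$. Set
$$g=1-\tau,\qquad\gamma=\frac{h_{k+K}-h_{k-K}}{m-2k},\qquad s=\frac{2(b_{k+K}+b_{k-K})}{\eta(m-2k)},\qquad v=\frac1m+s^2 .$$
For a distribution $\nu$ on the support of $\pi$, with mean $\bar\nu$, define
$$\Lambda_0(\nu)=\frac vgD(\nu\|\pi)+\frac g2\int\|x\|^2d\nu,\qquad\Lambda(\nu)=\Lambda_0(\nu)+\frac\tau2\|\bar\nu\|^2 .$$
If $\tau$ and $s$ were zero, the attack-free posterior would minimize $\Lambda(\nu)-\langle\bar Y,\bar\nu\rangle$. The secure rule replaces differences of this objective by trimmed versions, and makes no detection or isolation decision.

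> **Algorithm 1: Secure estimation for a finitely supported prior**
>
> 1. For $w\in\mathbb R^p$, let $T_{\mathbf Z}(w)$ be the average of the numbers $\langle Z_l,w\rangle$ after the $k$ largest and $k$ smallest are discarded.
> 2. Choose $\hat\nu\in\arg\min_\nu\max_{\nu'}\{\Lambda(\nu)-\Lambda(\nu')+T_{\mathbf Z}(\bar\nu'-\bar\nu)\}$.
> 3. Return the mean of $\hat\nu$.

The objective is jointly continuous and the simplex is compact, so a Borel choice of $\hat\nu$ exists.

**Theorem 4 (Performance of Algorithm 1).** *For $X\sim\pi$,*
$$\mathbb E\Big(\mathsf e^2-\frac{16\gamma^2}{\tau^2}\Big)_+\le(1+4\eta)\Big(1+\frac{2gs^2}{\tau v}\Big)J_0^*\Big(\frac{g^2}{v}\Big).$$

*Proof.* See Appendix D, which uses none of the other theorems.

## 5 Secure Parameter Estimation in Correlated Noise

Now let $Y_l\sim\mathcal N(x,\Sigma)$ independently, with $\Sigma\succ0$ known. The cost remains Euclidean, and $G$ is replaced by $\Sigma^{1/2}G$ in the definition of $R_0$. Whitening changes the cost, so a different rule is needed.

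> **Algorithm 2: Securing an estimator $V$ in correlated noise**
>
> 1. Convert $V$ into the smoothed Lipschitz map $\tilde f$ constructed in Appendix E.
> 2. For each set $T$ of $m-2K$ sensors, apply $\tilde f$ to the average of their whitened reports.
> 3. Choose a set $\hat S$ of $m-K$ sensors for which the estimates indexed by $T\subseteq\hat S$ have the smallest diameter. Return one of these estimates.

**Theorem 5 (Arbitrary Covariance).** *Let $t\in(0,1/2]$. Either let $\epsilon\le ct^3$ and $n=(1-t)m$, or let $\epsilon<1/2$ be arbitrary and $n=ct^2(m-2K)$. For every $V$, Algorithm 2 satisfies, for all $x$,*
$$R_K(x,\hat X)\le(1+t)R_0(x,V;n)+\frac{C\|\Sigma\|\epsilon^2}{t^4}\log\frac{e}{\epsilon(1-2\epsilon)},$$
*where $\|\Sigma\|$ is the operator norm.*

*Proof.* See Appendix E.

For an unconstrained mean the contamination term is of order $\|\Sigma\|r^2$ [7]. For fixed $t$, Theorem 5 matches this order when $\epsilon$ is bounded away from zero, and otherwise exceeds it by a factor of order $\log(1/\epsilon)$.

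## 6 Case Studies: Secure Estimation in Sensor Networks

Both cases assume white noise and $\epsilon\to0$.

### 6.1 Case 1: Sparse Parameters

Let $x$ have at most $d\ge1$ nonzero entries, with $d/p\to0$. The attack-free minimax risk is $(2+o(1))d\log(p/d)/n$, and the SLOPE estimator attains it without knowing $d$ [18]. Apply Theorem 1 to this estimator, with $t\to0$ slowly. If $K^2=o(md\log(p/d))$, the secure minimax risk is
$$(2+o(1))\,\frac{d\log(p/d)}{m}.$$
Thus the exact leading constant survives the attack.

### 6.2 Case 2: Rank-One Matrices

Let $X=\sqrt{\lambda/(md)}\,(\xi_i\xi_j)_{i<j}$, where $\xi$ is uniform on $\{\pm1\}^d$, $\lambda>0$ is fixed, and $d\to\infty$. By [19], $mJ_0^*(um)/d$ converges to a positive continuous function of $u>0$. Corollary 2 gives $q\to1$ whenever $K=o(\min\{m,\sqrt{md}\})$.

For $m=d$, any vanishing fraction of the sensors can therefore be compromised at no asymptotic cost. In the same regime, losing one measurement already causes a squared error in $\bar Y$ of the order of the entire Bayes cost.

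## 7 Conclusion

For a Gaussian mean under squared error, the accuracy obtained from prior knowledge can be retained under a small fraction of arbitrary attacks. The price is a small number of spare sensors and a dimension-free bias. In white noise, the secure cost of every prior is governed by its attack-free cost and its modulus, up to the breakdown point.

Two questions remain open here. One is whether the factor $\log(1/\epsilon)$ in Theorem 5 is necessary. The other is which priors admit computationally efficient secure rules.

## Appendix A: Proof of Theorem 1

We first pass from priors to individual parameter values.

**Lemma 1.** *Fix $K\ge0$, $B\ge0$, and $\varrho:\mathbb R^p\to[0,\infty]$. Suppose that every finitely supported prior admits a bounded estimator with $\mathbb E(\mathsf e^2-B^2)_+\le\int\varrho\,d\pi$. Then some estimator satisfies $\mathbb E_x(\mathsf e^2-B^2)_+\le\varrho(x)$ for all $x$.*

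*Proof.* Write $\ell_x(\hat X)=(\mathsf e^2-B^2)_+$, which is convex in $\hat X$. We may assume that $\varrho$ is finite somewhere. Choose $x_1,x_2,\dots$ so that the points $(x_i,\varrho(x_i))$ are dense in the finite part of the graph of $\varrho$.

The vectors that dominate $(\mathbb E_{x_i}\ell_{x_i}(\hat X))_{i\le j}$ for some bounded $\hat X$ form a convex, upward-closed set. If $(\varrho(x_i))_{i\le j}$ lay outside its closure, a separating hyperplane would give a prior that violates the hypothesis. Hence there are bounded estimators $\hat X_j$ with
$$\mathbb E_{x_i}\ell_{x_i}(\hat X_j)\le\varrho(x_i)+1/j\qquad(i\le j).$$

Komlós's theorem [20] states that an $L^1$-bounded sequence has a subsequence all of whose further subsequences converge almost surely in Cesàro mean. By diagonalization, we may assume that the Cesàro means of $\ell_{x_i}(\hat X_j)$ converge almost everywhere to some $u_i$, for every $i$. Fatou's lemma gives $\mathbb E_{x_i}u_i\le\varrho(x_i)$.

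Let $\hat X(\mathbf Z)$ be the lexicographically smallest limit point of the Cesàro means of $\hat X_j(\mathbf Z)$ if these are bounded, and zero otherwise. This is a Borel map. By convexity, for almost every $\mathbf Y$ the means are bounded at every $\mathbf Z\in\mathcal A(\mathbf Y)$, and $\ell_{x_i}(\hat X)\le u_i$. The claim therefore holds at each $x_i$.

Both $\mathsf e(x,\mathbf Y)$ and the density of $\mathbf Y$ are continuous in $x$. By Fatou's lemma, $\mathbb E_x\ell_x(\hat X)$ is lower semicontinuous, and the claim extends to all $x$. ∎

Take $\varrho(x)=\kappa R_0(x,V;n)$. Since $J_0^*(n)\le\int R_0(x,V;n)\,d\pi$, it remains to choose the parameters in Theorem 4.

The sequence $h_j$ is concave, with $h_0=0$ and $h_j=h_{m-j}$. Hence $\gamma\ge0$. Jensen's inequality gives $e^{ah_j/j}\le(m/j)e^{a^2/2}$ for all $a>0$, so $h_j\le j\sqrt{2\log(m/j)}$. When $k\ge2K$, concavity then gives
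$$h_{k+K}-h_{k-K}\le2K\frac{h_{k-K}}{k-K}\le2K\sqrt{2\log(2m/k)}.\tag{3}$$

*First setting.* Put $\delta=2^{-20}t^4$ and assume $\epsilon\le\delta/2$. Take $k=\lceil\delta m\rceil$, $\tau=t/4$, and $\eta=t/16$. As $K\ge1$, we have $2K\le k\le2\delta m\le m/4$. Since $b_{k+K}+b_{k-K}\le2\sqrt k$,
$$\frac{s^2}{v}\le ms^2\le\frac{64k}{\eta^2m}\le\frac{t^2}{32}.$$
The factor in Theorem 4 is thus at most $(1+t/4)^2\le1+t$, and $g^2/v\ge(1-t)m$. By (3), $\gamma\le4\epsilon\sqrt{2\log(2/\delta)}$, so $4\gamma/\tau\le B$.

*Second setting.* Take $\tau=1/2$ and $\eta=1/4$. Since $s^2\le v$, the factor is at most $6$.

- If $\epsilon\ge1/8$, take $k=K$. Then $s^2\le64/(m-2K)$, and $\gamma=h_{m-2K}/(m-2K)\le\sqrt{2\log(1/(1-2\epsilon))}\le Cr$.
- If $\epsilon<1/8$, then $m>8$. Take $k=\lceil m/4\rceil$, so that $k\ge2K$ and $m-2k\ge m/4$. Then $s^2\le1024/m$, and (3) gives $\gamma\le Cr$.

In both cases $g^2/v\ge(m-2K)/4100$. ∎

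## Appendix B: Proof of Theorem 2

If $\mathbf Y$ and $\mathbf Y'$ differ in at most $2K$ places, then $\mathcal A(\mathbf Y)\cap\mathcal A(\mathbf Y')\ne\emptyset$. For every estimator, this implies
$$\|x-x'\|^2\le2\mathsf e(x,\mathbf Y)^2+2\mathsf e(x',\mathbf Y')^2.\tag{4}$$

Put $d=\epsilon/t$. Let $\pi$ be uniform on $p$ orthogonal vectors of norm $d/\sqrt2$, where $2\log p\sim(1-t)^{3/2}md^2/2$. With $n$ sensors, the true coordinate has standardized mean $\sqrt{nd^2/2}$. The largest of the other coordinates is $(1+o(1))\sqrt{2\log p}$ in probability. The optimal probability of identifying $X$ therefore tends to one for $n=(1-t)m$ and to zero for $n=(1-t)^2m$. The first fact gives $J_0^*((1-t)m)\to0$.

Let $W=\bar Y-tX$, which is equivalent to an observation from $(1-t)^2m$ sensors. Draw $X'$ from the posterior given $W$, using fresh randomness. The second fact gives $\mathbb P(X'\ne X)\to1$. Put $a=t(X'-X)$, so that $\|a\|\le\epsilon$.

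Condition on $(X,X',W)$. Then $\mathbf Y$ is Gaussian with a fixed sum, and $(Y_l-Y_1)/\sqrt2$ has identity covariance and is independent of the components orthogonal to it. For $l=2,\dots,m$ in turn, shift the mean of this component by $\sqrt2a$ through a maximal coupling. Each step preserves the covariance. It affects only measurements $1$ and $l$, and does so with probability at most $\|a\|$. Finally, add $ma$ to measurement $1$.

The result $\mathbf Y'$ has the conditional law of $(Y_l+a)_l$, and its sample mean is $W+tX'$. Hence $(X',\mathbf Y')$ has the same law as $(X,\mathbf Y)$. The expected number of changes at indices $l\ge2$ is at most $K$. By Markov's inequality, the two samples differ in at most $2K$ places with conditional probability at least $1/2$. Now (4) gives $4J_K^*\ge\frac12d^2\,\mathbb P(X'\ne X)$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 1

*Lower bounds.* Draw two copies $(X,\mathbf Y)$ and $(X',\mathbf Y')$ of the model that share the first $m-2K$ measurements and are conditionally independent given them. Then $\mathbb E\|X-X'\|^2=2J_0^*(m-2K)$, and (4) gives the first bound.

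Next let $\|x-x'\|\le2r$. The total variation distance between $\mathcal N(x,I_p)$ and $\mathcal N(x',I_p)$ is at most $2\Phi(r)-1=2\epsilon$. The distribution $\mathrm{Bin}(m,2\epsilon)$ has the integer mean $2K$, which is therefore a median. Under independent maximal couplings, the samples thus differ in at most $2K$ places with probability at least $1/2$. By (4),
$$R_K(x,\hat X)+R_K(x',\hat X)\ge\tfrac14\|x-x'\|^2.\tag{5}$$
Hence $\min\{4R_K(\cdot,\hat X),4r^2\}$ is $2r$-admissible. It is also lower semicontinuous, which gives the second bound.

*Upper bound.* Apply the second setting of Theorem 1 to the Bayes estimator. Let $\varphi$ be $4B$-admissible and let $\delta>0$. For $u\in\mathbb R^p$, choose $\psi(u)$ in the open ball of radius $2B$ about $u$, with $\varphi(\psi(u))$ within $\delta$ of the infimum of $\varphi$ over that ball. To make $\psi$ Borel, take the first suitable point of a countable set over which the graph of $\varphi$ is dense in the whole graph.

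If $\|u-x\|<2B$, admissibility gives $\|\psi(u)-x\|^2\le2\varphi(x)+\delta$. Otherwise,
$$\|\psi(u)-x\|^2\le4\|u-x\|^2\le\tfrac{16}3\big(\|u-x\|^2-B^2\big).$$
Together with (1), this yields
$$R_K(x,\psi\circ\hat X)\le32R_0(x,V;n)+2\varphi(x)+\delta.\tag{6}$$
Integrating, and taking the infimum over $\varphi$ and $\delta$, proves (2).

*Parameter sets.* For the upper bound, use (6) with a nearly minimax $V$, and with $\varphi$ equal to $\omega_\Theta(4B)$ on $\Theta$ and $16B^2$ elsewhere. The modulus lower bound follows from (5). Finally, Lemma 1 with no attack and $B=0$ shows that the attack-free minimax risk with $m-2K$ sensors is the supremum of $J_0^*(m-2K)$ over finitely supported priors on $\Theta$. This gives the remaining lower bound. ∎

## Appendix D: Proof of Theorem 4

Define
$$H_j(w)=\max_{|E|=j}\sum_{l\in E}\langle Y_l-\bar Y,w\rangle .$$
These processes are independent of $(X,\bar Y)$, and $\mathbb EH_j(w)=h_j\|w\|$.

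**Lemma 2.** *Let $w_\nu\in\mathbb R^p$ and $P_\nu\in\mathbb R$ be deterministic and continuous in a compact index $\nu$. For either sign,*
$$\mathbb E\max_\nu\big\{\pm\big(H_j(w_\nu)-h_j\|w_\nu\|\big)-P_\nu\big\}\le\mathbb E\max_\nu\big\{2b_j\langle G,w_\nu\rangle-P_\nu\big\}.$$

*Proof.* By approximation we may assume that the index set is finite. Write $b=b_j$, and let $N$ be the $m\times p$ noise matrix. Then $H_j(w)=\max_aa^{\top}Nw$, where $a$ ranges over the vectors $\mathbf 1_E-(j/m)\mathbf 1$, each of norm $b$. With independent standard Gaussian $g_0\in\mathbb R$ and $\xi\in\mathbb R^m$, define
$$U_{\nu a}=a^{\top}Nw_\nu+bg_0\|w_\nu\|,\qquad U'_{\nu a}=\|w_\nu\|\langle\xi,a\rangle+b\langle G,w_\nu\rangle .$$
The covariance of $U$ minus that of $U'$ equals
$$\big(b^2-\langle a,a'\rangle\big)\big(\|w_\nu\|\|w_{\nu'}\|-\langle w_\nu,w_{\nu'}\rangle\big).$$
This is non-negative, and it vanishes when $\nu=\nu'$. Under these conditions the inequalities of Slepian and Gordon [21] state that, for all constants $d_\nu$,
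$$\mathbb E\max_\nu\max_a(U_{\nu a}+d_\nu)\le\mathbb E\max_\nu\max_a(U'_{\nu a}+d_\nu),$$
$$\mathbb E\min_\nu\max_a(U_{\nu a}+d_\nu)\ge\mathbb E\min_\nu\max_a(U'_{\nu a}+d_\nu).$$
The expressions on the left are respectively convex and concave in $g_0$. By Jensen's inequality, both bounds remain true with $g_0=0$. For either sign, the quantity in the lemma is therefore at most
$$\mathbb E\max_\nu\{\pm\zeta\|w_\nu\|+b\langle G,w_\nu\rangle-P_\nu\},\qquad\zeta=\max_a\langle\xi,a\rangle-h_j .$$

The variable $\zeta$ is a centered $b$-Lipschitz function of $\xi$. By the Maurey–Pisier inequality [22], such a variable is dominated in convex order by $1.6\,bg_0$. We may thus replace $\pm\zeta$ by $1.6\,bg_0$. The resulting Gaussian process has increments of variance at most $4b^2\|w_\nu-w_{\nu'}\|^2$. The Sudakov–Fernique inequality [23] states that, among Gaussian processes with equal means, larger increment variances give a larger expected maximum. This completes the proof. ∎

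**Step 1: A bound valid for all attacks.** For $i\le m-K$, the $i$-th smallest of the $\langle Z_l,w\rangle$ is at most the $(i+K)$-th smallest of the $\langle Y_l,w\rangle$. Sum over $k<i\le m-k$ and use $\sum_l(Y_l-\bar Y)=0$. For every $\mathbf Z\in\mathcal A(\mathbf Y)$ this gives
$$T_{\mathbf Z}(w)-\langle\bar Y,w\rangle\le\Delta(w)\triangleq\frac{H_{k+K}(-w)-H_{k-K}(w)}{m-2k}.\tag{7}$$

**Step 2: The attack-free objective.** Put $W=\bar Y-\tau X$ and $\Psi(w)=\max_\nu\{\langle w,\bar\nu\rangle-\Lambda_0(\nu)\}$. Define
$$F(\nu)=\Lambda_0(\nu)-\langle W,\bar\nu\rangle+\mathbb E_G\Psi(W+sG),\qquad\mathcal L(\nu)=F(\nu)+\frac\tau2\|\bar\nu-X\|^2 .$$
Convexity of $\Psi$ gives $F\ge0$. By the definition of $\Psi$,
$$\mathbb E_G\max_\nu\{s\langle G,\bar\nu\rangle-F(\nu)\}=0.\tag{8}$$

Up to a term independent of $\nu$, $\mathcal L(\nu)$ equals $\Lambda(\nu)-\langle\bar Y,\bar\nu\rangle$. Let $\nu^\circ$ be its minimizer and $\mathcal L^\circ\ge0$ its minimum. Put $w_\nu=\bar\nu-\bar\nu^\circ$ and $\mathcal E(\nu)=\mathcal L(\nu)-\mathcal L^\circ$. Since $F$ is convex,
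$$\mathcal E(\nu)\ge\frac\tau2\|w_\nu\|^2.\tag{9}$$

To bound $\mathcal L^\circ$, let $W'=W+sG$. Given $X$, this has law $\mathcal N(gX,vI_p)$. By the Gibbs variational principle, the maximum in $\Psi(W')$ is attained by the posterior $\nu^*$ of $X$ given $W'$. Its mean-squared error is $M\triangleq J_0^*(g^2/v)$. Consequently,
$$\mathbb EF(\nu^*)=\mathbb E\langle sG,\bar\nu^*\rangle=\frac{s^2}v\,\mathbb E\langle W'-gX,\bar\nu^*-X\rangle=\frac{gs^2}vM .$$
The second equality uses $\mathbb E[sG\mid X,W']=(s^2/v)(W'-gX)$ and the independence of $W'-gX$ and $X$. The third uses the orthogonality of $\bar\nu^*-X$ to functions of $W'$. Since $\mathcal L^\circ\le\mathcal L(\nu^*)$,
$$\mathbb E\mathcal L^\circ\le\Big(\frac\tau2+\frac{gs^2}v\Big)M.\tag{10}$$

**Step 3: Fluctuations of the trimmed mean.** Let
$$\Xi=\max_\nu\{\Delta(w_\nu)-\gamma\|w_\nu\|-\eta\mathcal E(\nu)\}\ge0 .$$
Condition on $(X,\bar Y)$, which fixes $w_\nu$ and $\mathcal E$. The process $\Delta(w)-\gamma\|w\|$ is a sum of two centered terms of the form treated in Lemma 2, each divided by $m-2k$. Split the penalty $\eta\mathcal E$ between them in proportion to $b_{k+K}$ and $b_{k-K}$, and apply the lemma to each. When $k=K$ the second term is absent. By the choice of $s$,
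$$\mathbb E[\Xi\mid X,\bar Y]\le\eta\,\mathbb E_G\max_\nu\{s\langle G,w_\nu\rangle-\mathcal E(\nu)\}\le\eta\mathcal L^\circ.\tag{11}$$
The last inequality follows from $\mathcal E\ge F-\mathcal L^\circ$ and (8).

**Step 4: The min–max rule.** By (9), $\gamma\|w_\nu\|\le\frac14\mathcal E(\nu)+2\gamma^2/\tau$. As $\eta\le1/4$, for all $\nu$,
$$\Delta(w_\nu)\le\tfrac12\mathcal E(\nu)+\Xi+2\gamma^2/\tau.\tag{12}$$
By (7) and (12), the inner maximum in Algorithm 1 at $\nu^\circ$ is at most $\Xi+2\gamma^2/\tau$. At $\hat\nu$, take $\nu'=\nu^\circ$ and use $T_{\mathbf Z}(-w)=-T_{\mathbf Z}(w)$. The inner maximum is then at least
$$\mathcal E(\hat\nu)-\Delta(w_{\hat\nu})\ge\tfrac12\mathcal E(\hat\nu)-\Xi-2\gamma^2/\tau .$$
Hence $\mathcal E(\hat\nu)\le4\Xi+8\gamma^2/\tau$ for every $\mathbf Z\in\mathcal A(\mathbf Y)$. Since $F\ge0$,
$$\frac\tau2\,\mathsf e^2\le\mathcal L^\circ+4\Xi+\frac{8\gamma^2}\tau .$$
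Thus $(\mathsf e^2-16\gamma^2/\tau^2)_+\le(2/\tau)(\mathcal L^\circ+4\Xi)$. Taking expectations and using (10) and (11) proves the theorem. ∎

## Appendix E: Proof of Theorem 5

Rescale so that $\|\Sigma\|=1$, and put $A=\Sigma^{1/2}$ and $x=A\theta$. We work with whitened measurements $Y_l\sim\mathcal N(\theta,I_p)$ and regard $V$ as a function of whitened data. Put
$$\eta=\frac t{20},\qquad v_0=\frac1{m-2K}-\frac1m,\qquad\sigma^2=\frac1{(1+2\eta)n}.$$
For small enough $c$, either choice of $n$ gives
$$\sigma^2\ge\frac1m+\frac{v_0}{\eta^2}.\tag{13}$$
The construction below does not depend on $x$. In bounding its risk we may assume that $R\triangleq R_0(x,V;n)<\infty$.

**Step 1: A Lipschitz estimator.** Given an input $y$, draw a standard Gaussian $G'$ and form
$$y_1=y+\sigma\sqrt\eta\,G',\qquad y_2=y-\sigma G'/\sqrt\eta .$$
Put $\mu=\mathcal N(y_1,\eta\sigma^2I_p)$, $\lambda=\eta^2/(4\sigma^2)$, and $\alpha=2/\eta^3$. Consider distributions $\nu$ with finite $D(\nu\|\mu)$ and finite $\int\|V\|^2d\nu$. Write $u_\nu=\int V\,d\nu$, and define
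$$Q(\nu)=\|u_\nu-Ay_2\|^2+\eta\int\|V-u_\nu\|^2d\nu+\frac{D(\nu\|\mu)}\lambda+\alpha\|\bar\nu-y_1\|^2 .$$
With $\mu_0=\mathcal N(0,\eta\sigma^2I_p)$, and up to a term independent of $\nu$, this equals
$$\Big[\eta\int\|V\|^2d\nu+\frac{D(\nu\|\mu_0)}\lambda\Big]+(1-\eta)\Big\|u_\nu-\frac{Ay_2}{1-\eta}\Big\|^2+\alpha\|\bar\nu-2y_1\|^2 .$$

The infimum of the bracket at fixed $(u_\nu,\bar\nu)$ is a proper, non-negative convex function that does not depend on $y_1,y_2$. Along every minimizing sequence, $(u_\nu,\bar\nu)$ therefore converges to the proximal point of the closure of this function at $(Ay_2/(1-\eta),2y_1)$. Here the squared norm is $(1-\eta)\|u\|^2+\alpha\|z\|^2$.

Call the first component $\hat u$, and put $f(y)=\mathbb E_{G'}\hat u$. Proximal maps are nonexpansive, so $f$ is $L$-Lipschitz with $L^2\le4+8\alpha\le17/\eta^3$.

Now let $y\sim\mathcal N(\theta,\sigma^2I_p)$. Then $\xi=Ay_2-x$ is a centered Gaussian vector, independent of $y_1$, with covariance at most $(2\sigma^2/\eta)I_p$. The Gibbs variational principle gives
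$$Q(\nu)-\|\xi\|^2\ge(1-\eta)\|u_\nu-x\|^2-\frac1\lambda\log\int e^{2\lambda\langle\xi,V-x\rangle-\lambda\eta\|V-x\|^2}d\mu .$$
By the choice of $\lambda$, the integral has expectation at most one, so its logarithm has expectation at most zero. A draw from $\mu$ has marginal law $\mathcal N(\theta,I_p/n)$, so $\mathbb E[Q(\mu)-\|\xi\|^2]\le R$. Passing to the limit along a minimizing sequence and applying Jensen's inequality, we obtain
$$\mathbb E\|f(\theta+\sigma G)-x\|^2\le R'\triangleq R/(1-\eta).\tag{14}$$

**Step 2: All large subsets agree.** Define
$$\tilde f(y)=\mathbb E_Gf\Big(y+\sqrt{\sigma^2-\tfrac1{m-2K}}\,G\Big),\qquad\bar f=\mathbb E_Gf\Big(\bar Y+\sqrt{\sigma^2-\tfrac1m}\,G\Big).$$
By (14), $\mathbb E\|\bar f-x\|^2\le R'$. For a fixed set $T$ of size $m-2K$, the difference $\bar Y_T-\bar Y$ is $\mathcal N(0,v_0I_p)$ and is independent of $\bar Y$. Hence $\mathbb E[\tilde f(\bar Y_T)\mid\bar Y]=\bar f$.

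Given $\bar Y$, the vector $\tilde f(\bar Y_T)$ is the conditional expectation of $f(\bar Y+\sqrt{\sigma^2-1/m}\,G)$ given a Gaussian vector whose correlation with $G$ is at most $\eta$, by (13). The Hermite expansion shows that this operation multiplies the variance by at most $\eta^2$. Thus $\mathbb E\|\tilde f(\bar Y_T)-\bar f\|^2\le\eta^2R'$.

By Gaussian concentration, $\|\tilde f(\bar Y_T)-\bar f\|$ exceeds its conditional mean by $a$ with probability at most $e^{-a^2/(2L^2v_0)}$. This conditional mean does not depend on $T$. Put $\Gamma=\max_T\|\tilde f(\bar Y_T)-\bar f\|$ and $N_0=\binom m{2K}$. A union bound and integration of the tail give
$$(\mathbb E\Gamma^2)^{1/2}\le\eta\sqrt{R'}+L\sqrt{2v_0\log(eN_0)} .$$

**Step 3: Selection.** Some set $S$ of $m-K$ sensors is uncompromised, and its estimates have diameter at most $2\Gamma$. The same bound then holds for $\hat S$. The intersection $S\cap\hat S$ contains a set of size $m-2K$, so $\|\hat X-\bar f\|\le3\Gamma$ under every attack. Therefore
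$$\sqrt{R_K(x,\hat X)}\le(1+3\eta)\sqrt{R'}+3L\sqrt{2v_0\log(eN_0)} .$$

Let $j=\min\{2K,m-2K\}$. Then $\log(eN_0)\le2j\log(em/j)$ and $v_0j\le8\epsilon^2$, so
$$v_0\log(eN_0)\le16\epsilon^2\log\frac e{\epsilon(1-2\epsilon)} .$$
Square the preceding bound using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. Since $(1+\eta)(1+3\eta)^2/(1-\eta)\le1+t$, the theorem follows. ∎
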